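\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[inline]{enumitem}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1.25in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\T}{T}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Discretizing Continuous Social Networks:\\
A Proof by Bounded Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence theorem of \citet{cv} says that the DeGroot dynamics of a
bounded, row-stochastic, piecewise Lipschitz DiKernel can be approximated by
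a fine block discretization, with $L^1$ error at most $\min\{2,t\eta\}$ at
every date $t$, for any prescribed $\eta>0$. We give a short proof that does
not follow the error from one date to the next. The bound restricts only
finitely many dates, and each of them is handled by the bounded convergence
theorem. The argument covers every bounded row-stochastic DiKernel when the
partitions are uniform. It covers all sufficiently fine interval partitions
when the DiKernel is also continuous almost everywhere. It gives no rate, so
we supply one separately for the piecewise Lipschitz case.
\end{abstract}

\noindent\textbf{JEL:} D85 \textperiodcentered{} C65

\section{Introduction}

Opinions on products and policies are formed in networks that are too large
to be described person by person. An economist may replace such a population
by a continuum of agents, or by a finite number of communities, and needs to
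know that the two descriptions make similar predictions. \citet{cv} address
this question for the averaging rule of \citet{degroot}. They describe the
network by a DiKernel, a bounded density of influence weights whose rows
integrate to one. They obtain the finite model by averaging this density over
blocks. Their Theorem~1 concerns a piecewise Lipschitz DiKernel, opinions in
$[-1,1]$ and a tolerance $\eta>0$. It provides arbitrarily fine partitions
for which the two models are within $\min\{2,t\eta\}$ of each other in $L^1$
at every date $t$. It also bounds the difference between discounted Lipschitz
utilities.

Our first and main result is a simpler proof of this theorem. The original
argument uses four lemmas. It controls one update by the cut norm, iterates
this estimate, sums it over time, and bounds the cut norm by sorting the
blocks into regular and irregular ones. We observe that no estimate on the
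propagation of errors is needed. The required bound is automatic once
$t\geq 2/\eta$, so it is enough to prove convergence at each fixed date. At a
fixed date, an opinion is an integral of a finite product of values of the
DiKernel. Block averages converge almost everywhere, and the bounded
convergence theorem finishes the proof. The Lipschitz condition enters only
through continuity almost everywhere. For uniform partitions it can be
dropped altogether.

Our second result, which the first does not use, is an explicit bound on the
required fineness of the partition in the piecewise Lipschitz case. It
replaces two intermediate estimates of \citet{cv} that fail as stated, as we
show by examples. Their Theorem~1 is nevertheless true.

Section~\ref{sec:dynamics} sets up the model and states the theorem.
Section~\ref{sec:rate} contains the explicit bound and the examples, and
Section~\ref{sec:conclusion} offers some closing comments. The theorem is
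proved in Appendix~\ref{app:main} and the explicit bound in
Appendix~\ref{app:rate}.

\subsection{Related Literature}

The model, the discretization and the theorem are due to \citet{cv}, and we
know of no other published proof of their statement. Neighboring results have
been obtained, like theirs, from a recursion on the error. \citet{aklp} and
\citet{sa} approximate Markov processes with Lipschitz transition densities
by finite chains, working in the supremum norm. That method adapts readily to
the present model if the partition is aligned with the jumps of the DiKernel;
see Proposition~\ref{prop:rate}\ref{it:aligned}. Without alignment, the error
need not vanish in that norm (Example~\ref{ex:jump}). \citet{plc} prove $L^2$
convergence of discretized random walks, including discrete-time walks, on
connected symmetric graphons with degrees bounded away from zero. They need
no Lipschitz condition, and they proceed by estimating differences of
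operator powers.

The limit argument that we use instead comes from the theory of graph limits
of \citet{ls}. Almost everywhere convergence of uniform block averages
appears in \citet[Lemma~3.2]{bclsv}. The passage from almost everywhere
convergence of block averages to $L^1$ convergence of their products along
the edges of a fixed graph is recorded in \citet[Section~6.3]{kls}. We apply
it to a directed path and claim no novelty for it. Our contribution is to
notice that this qualitative fact already gives the whole theorem, for all
dates and all initial opinions at once.

Finally, Proposition~\ref{prop:rate} is an instance of the usual telescoping
bound for perturbed Markov chains. A version that weights the one-step error
by the law of the chain, and then bounds this law by a reference measure, can
be found in \citet[Section~8.9]{lin}.

\subsection{Notation}

\begin{enumerate*}[label=(\roman*)]
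\item Lebesgue measure is $\lambda$, the indicator of a set $A$ is $\one_A$,
and $\|\cdot\|_1$ is the $L^1$ norm on $[0,1]$ or $[0,1]^2$.
\item An \emph{interval partition} divides $[0,1]$ into finitely many
intervals of positive length, and its \emph{mesh} is the largest length.
\item It is \emph{uniform} if all lengths are equal; $\mathcal{P}_m$ is a
uniform partition into $m$ intervals.
\item Dates $t$ are integers.
\end{enumerate*}

\section{Continuous Social Dynamics}\label{sec:dynamics}

We recall the framework of \citet{cv} and then state the convergence theorem
in a form that contains theirs.

\subsection{Model}

Agents are the points of $[0,1]$. A \emph{function of opinions} is a
measurable map $f:[0,1]\to[-1,1]$. A \emph{DiKernel} is a measurable map
$W:[0,1]^2\to[0,M]$, where $1\leq M<\infty$, such that
$\int_0^1W(x,y)\,\dd y=1$ for every $x$. Thus boundedness and
row-stochasticity are part of the definition.

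\begin{definition}[Continuous DeGroot Model]
Put $(\T(W)f)(x)=\int_0^1W(x,y)f(y)\,\dd y$. The \emph{dynamics under $W$}
from a function of opinions $f_0$ is the sequence given by
$f_t=\T(W)f_{t-1}$ for $t\geq1$.
\end{definition}

Each update is an average, so every $f_t$ takes its values in $[-1,1]$.

\subsection{From Continuous to Discrete}

\begin{definition}[DiKernel Discretization]
For an interval partition $\V=\{V^i\}$ and $(x,y)\in V^i\times V^j$, put
\[
W_\V(x,y)=\frac{1}{\lambda(V^i)\lambda(V^j)}\int_{V^i\times V^j}W .
\]
\end{definition}

The function $W_\V$ is again a DiKernel. Its values lie in $[0,M]$, and its
row integral at $x\in V^i$ is
$\lambda(V^i)^{-1}\int_{V^i\times[0,1]}W=1$. From date $1$ on, opinions under
$W_\V$ are constant on each $V^i$ and follow a finite DeGroot model.

The original theorem involves the following two conditions.

\begin{assumption}[Lipschitz Utility]\label{as:utility}
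The real-valued map $u$ satisfies $|u(f)-u(g)|\leq\alpha\|f-g\|_1$ for all
functions of opinions $f$ and $g$.
\end{assumption}

\begin{assumption}[Piecewise Lipschitz Continuity]\label{as:lipschitz}
For some $\theta>0$ and some partition $\mathcal{I}$ of $[0,1]$ into
intervals $I_1,\dots,I_K$, the inequality
\[
|W(x,y)-W(x',y')|\leq\theta\,(|x-x'|+|y-y'|)
\]
holds whenever $(x,y)$ and $(x',y')$ lie in the same block $I_k\times I_l$.
\end{assumption}

Under Assumption~\ref{as:lipschitz}, $W$ is continuous outside finitely many
lines, hence at almost every point.

\begin{theorem}\label{thm:main}
Let $W$ be a DiKernel and, for each $n\geq1$, let $\V_n$ be an interval
partition of mesh less than $1/n$. Suppose that at least one of the following
holds:
\begin{enumerate}[label=(\alph*)]
\item $W$ is continuous at almost every point, as it is under
Assumption~\ref{as:lipschitz};
\item every $\V_n$ is uniform.
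\end{enumerate}
Then for each $\eta>0$ there is $n_0$ with the following property. For all
$n\geq n_0$ and all functions of opinions $f_0$, the dynamics $(f_t)$ under
$W$ and $(\tilde f_t)$ under $W_{\V_n}$, both started from $f_0$, satisfy
\begin{equation}\label{eq:opinions}
\|f_t-\tilde f_t\|_1\leq\min\{2,t\eta\}\qquad\text{for all }t\geq1 .
\end{equation}
Moreover, for all $\delta\in(0,1)$ and all $u$ satisfying
Assumption~\ref{as:utility},
\begin{equation}\label{eq:utility}
\left|\sum_{t=1}^\infty\delta^tu(f_t)
-\sum_{t=1}^\infty\delta^tu(\tilde f_t)\right|
\leq\frac{\alpha\delta}{(1-\delta)^2}\,\eta .
\end{equation}
\end{theorem}

Theorem~1 of \citet{cv} asks, under Assumption~\ref{as:lipschitz}, for one
partition of mesh less than $1/n$ for each large $n$, and allows an extra
factor $4$ in~\eqref{eq:utility}. It follows from case~(a) by taking
$\V_n=\mathcal{P}_{n+1}$.\footnote{Their proof takes the pieces $I_k$ to be
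intervals, although their assumption does not say so explicitly. If arbitrary
pieces are allowed, their theorem follows from case~(b), with the same
partitions.}

The theorem is best understood in terms of chains of influence. The opinion
of $x_0$ at date $t$ averages the initial opinions found at the ends of the
chains $x_0,x_1,\dots,x_t$. Each chain is weighted by the product of its
links. As the partition becomes finer, the discretized weight of almost every
chain tends to its true weight. Only chains with fewer than $2/\eta$ links
matter for~\eqref{eq:opinions}.

\begin{remark}\label{rem:uniform}
In case~(a), one threshold $n_0$, depending only on $W$ and $\eta$, serves
all interval partitions of mesh less than $1/n_0$. Otherwise we could choose,
for every $n$, a partition of mesh less than $1/n$ for
which~\eqref{eq:opinions} fails for some $f_0$. This sequence would
contradict the theorem.
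\end{remark}

\section{Rate of Convergence}\label{sec:rate}

A decision maker may also want to know how many communities are enough. This
is where a recursion on the error is useful.

\begin{proposition}\label{prop:rate}
Let $W$ be a DiKernel with values in $[0,M]$, and let $\V$ be an interval
partition of mesh less than $1/n$. Let $(f_t)$ and $(\tilde f_t)$ be the
dynamics under $W$ and $W_\V$ from the same function of opinions. For all
$t\geq1$:
\begin{enumerate}[label=(\roman*)]
\item\label{it:stability}
$\|f_t-\tilde f_t\|_1\leq tM\|W-W_\V\|_1$;
\item\label{it:kernel} under Assumption~\ref{as:lipschitz},
$\|W-W_\V\|_1\leq 2\bigl(\theta+M(K-1)\bigr)/n$;
\item\label{it:aligned} under Assumption~\ref{as:lipschitz}, if $\V$ refines
$\mathcal{I}$, then $\sup_x|f_t(x)-\tilde f_t(x)|\leq2\theta t/n$.
\end{enumerate}
\end{proposition}

Under Assumption~\ref{as:lipschitz}, any $n_0\geq2M(\theta+M(K-1))/\eta$
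therefore works in Theorem~\ref{thm:main}. For partitions that refine
$\mathcal{I}$, any $n_0\geq2\theta/\eta$ works.

Parts~\ref{it:stability} and~\ref{it:kernel} differ from the corresponding
estimates of \citet{cv}, which use the cut norm
$\|U\|_\square=\sup_{A,B}|\int_{A\times B}U|$, with $A$ and $B$ measurable.
The next two examples explain why.

\begin{example}[Influential Minority]\label{ex:minority}
Let $M>5$, $a=1/M$, $A=[0,a)$, $B=[a,2a)$ and $D=[2a,3a)$. Put
$W(x,y)=M\one_A(y)$ for $x\in D$, and $W(x,y)=M\one_D(y)$ for $x\notin D$.
With $\V=\{A\cup B,\,D,\,[3a,1]\}$ we have
\[
(W-W_\V)(x,y)=\tfrac M2\,\one_D(x)\bigl(\one_A(y)-\one_B(y)\bigr),
\]
so $\|W-W_\V\|_1=a$ and $\|W-W_\V\|_\square=a/2$. Starting from
$f_0=\one_A-\one_B$, we get $f_1=\one_D$ and $f_2=1-\one_D$, whereas
$\tilde f_1=\tilde f_2=0$. The error at date $2$ is $1-a$. Hence the factor
$M$ in part~\ref{it:stability} cannot be replaced by an absolute constant.
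The error also exceeds the bound $4t\|W-W_\V\|_\square=4a$ of Proposition~3
in \citet{cv}. The proof of that bound treats $\T(W)$ as nonexpansive in
$L^1$, which row-stochasticity does not guarantee.
\end{example}

\begin{example}[Two Separate Communities]\label{ex:jump}
Let $W=2$ on $[0,\frac12)^2\cup[\frac12,1]^2$ and $W=0$ elsewhere.
Assumption~\ref{as:lipschitz} holds with $K=M=2$ and any $\theta>0$. Take $n$
even and $\V=\mathcal{P}_{n+1}$. The middle interval starts at
$b=n/(2n+2)$ and is centered at $\frac12$. Almost everywhere on
$[0,b)\times[b,\frac12)$ we have $W-W_\V=1$, so
\[
\|W-W_\V\|_\square\geq\frac{n}{4(n+1)^2}.
\]
For $\theta<1/8$ and large $n$, this exceeds the bound $2\theta/n+MK^2/n^2$
in the last lemma of Appendix~A of \citet{cv}. That bound omits the blocks in
which just one coordinate straddles a jump.

Now let $f_0=\one_{[0,1/2)}-\one_{[1/2,1]}$. For $t\geq1$ we have $f_t=f_0$,
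while $\tilde f_t$ is constant on the middle interval. The error in the
supremum norm is thus at least $1$ for every even $n$.
\end{example}

\section{Concluding Remarks}\label{sec:conclusion}

The convergence theorem of Chitiva and Venel rests on two facts: the DiKernel
and the opinions are bounded, and block averages converge almost everywhere.
The Lipschitz constant and the accumulation of errors matter only when one
asks for a rate. The threshold $n_0$ does not depend on the initial opinions.
Therefore~\eqref{eq:utility} holds simultaneously for all strategy profiles
when lobbies with Lipschitz stage utilities act only by moving the initial
opinions within $[-1,1]$. This is the uniformity needed for their application
to lobby competition.

\appendix

\section{Supplementary Material for Section~\ref{sec:dynamics}}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $W_n=W_{\V_n}$. The value $W_n(x,y)$ is the average of $W$ over a
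rectangle that contains $(x,y)$ and has sides shorter than $1/n$. Hence
$W_n\to W$ almost everywhere. In case~(a), this holds at every point of
continuity. In case~(b), the rectangles are squares and Lebesgue's
differentiation theorem applies.\footnote{If $g$ is integrable on
$\mathbb{R}^2$, then for almost every $z$ the averages of $g$ over squares
containing $z$ tend to $g(z)$ as their side tends to zero
\citep[Theorem~3.21]{folland}. We take $g=W$, extended by zero. Case~(a) does
not use this result.}

Fix $t\geq1$. Writing out the $t$ updates gives
\[
f_t(x_0)=\int_{[0,1]^t}f_0(x_t)\prod_{s=1}^tW(x_{s-1},x_s)\,
\dd x_1\cdots\dd x_t ,
\]
and the same formula with $W_n$ gives $\tilde f_t$. Since $|f_0|\leq1$,
\[
\|f_t-\tilde f_t\|_1\leq d_n(t):=\int_{[0,1]^{t+1}}
\left|\prod_{s=1}^tW(x_{s-1},x_s)-\prod_{s=1}^tW_n(x_{s-1},x_s)\right|
\dd x_0\cdots\dd x_t .
\]
The integrand does not involve $f_0$ and is at most $M^t$. It tends to zero
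almost everywhere, because each of the $t$ factors converges almost
everywhere. By bounded convergence, $d_n(t)\to0$.

Choose $n_0$ so that $d_n(t)\leq\eta$ for all $n\geq n_0$ and each of the
finitely many dates $1\leq t<2/\eta$. At every date
$\|f_t-\tilde f_t\|_1\leq2$, since opinions lie in $[-1,1]$, and at the
remaining dates $2\leq t\eta$. This proves~\eqref{eq:opinions}.

Finally, $u$ is bounded by Assumption~\ref{as:utility}, so both series
in~\eqref{eq:utility} converge. By~\eqref{eq:opinions} they differ by at most
$\alpha\eta\sum_{t\geq1}t\delta^t=\alpha\eta\delta/(1-\delta)^2$.
\end{proof}

\section{Supplementary Material for Section~\ref{sec:rate}}\label{app:rate}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Put $e_t=|f_t-\tilde f_t|$, and let
\[
r(x)=\int_0^1|W(x,y)-W_\V(x,y)|\,\dd y,\qquad c=\sup_x\,(\T(W)r)(x).
\]
We have
$f_{t+1}-\tilde f_{t+1}=\T(W)(f_t-\tilde f_t)+(\T(W)-\T(W_\V))\tilde f_t$
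and $|\tilde f_t|\leq1$, so $e_{t+1}\leq\T(W)e_t+r$. The operator $\T(W)$ is
monotone and fixes constants, and $e_0=0$. Induction therefore gives the
pointwise bound
\begin{equation}\label{eq:pointwise}
e_t\leq r+(t-1)c\qquad\text{for all }t\geq1 .
\end{equation}
Since $c\leq M\|r\|_1$, $\|r\|_1=\|W-W_\V\|_1$ and $M\geq1$,
integrating~\eqref{eq:pointwise} proves~\ref{it:stability}.

Now suppose that Assumption~\ref{as:lipschitz} holds. Let $E$ be the union of
the intervals of $\V$ that are contained in no $I_k$. Each of them contains
one of the at most $K-1$ points separating consecutive pieces, so
$\lambda(E)\leq(K-1)/n$. If $x,y\notin E$, then $W$ varies by at most
$2\theta/n$ on the block of $\V$ containing $(x,y)$. Hence
$|W(x,y)-W_\V(x,y)|\leq2\theta/n$. The other pairs form a set of measure at
most $2(K-1)/n$, on which $|W-W_\V|\leq M$. This proves~\ref{it:kernel}.

If $\V$ refines $\mathcal{I}$, then $E$ is empty. Both $r$ and $c$ are then
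at most $2\theta/n$, and~\eqref{eq:pointwise} gives~\ref{it:aligned}.
\end{proof}

\end{document}
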